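\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\spn}{\operatorname{span}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\uH}{\underline{H}}
\newcommand{\tr}{\widetilde{r}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}

\title{A short backward error analysis of the two--level orthogonal\\
Arnoldi method for quadratic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two--level orthogonal Arnoldi (TOAR) method computes a basis for a
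second--order Krylov subspace of two matrices $A$ and $B$. Its residual
determines a perturbation $E$ of the companion matrix. For bases of full
column rank and $\|E\|_2<1$, a theorem of Meerbergen and P\'erez states that
the computed subspace is close to a second--order Krylov subspace of matrices
$A+\Delta A$ and $B+\Delta B$, and bounds $\Delta A$ and $\Delta B$. We give a
short elementary proof which shows that, with the same bounds, the two
subspaces can be taken to be equal. The reason is that the columns of the
bottom block of the residual lie in the computed subspace, so no perturbation
theory for subspaces is needed. When $E\neq0$, we use only the original
hypotheses. When $E=0$, we add two nondegeneracy conditions that are implicit
in the original proof, and we show that the statement is false if either one
is omitted.
\end{abstract}

\noindent\textbf{Key words.} second--order Krylov subspace, two--level
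orthogonal Arnoldi method, backward error

\smallskip
\noindent\textbf{AMS subject classifications.} 65F15, 65G50

\section{Introduction}\label{sec:intro}

Let $A,B\in\mathbb{C}^{n\times n}$ and $r_{-1},r_0\in\mathbb{C}^n$. The
\emph{second--order Krylov subspace} of Bai and Su \cite{SOAR} is
\[
\cG_k(A,B;r_{-1},r_0):=\spn\{r_{-1},r_0,\dots,r_{k-1}\},
\quad\text{where}\quad r_{j+1}=Ar_j+Br_{j-1}\quad\text{for }j\geq0.
\]
Large quadratic eigenvalue problems and second--order dynamical systems are
commonly reduced by projection onto this subspace \cite{Bai2005,SOAR}, and the
\emph{two--level orthogonal Arnoldi (TOAR)} method \cite{TOAR} is a standard
way to obtain an orthonormal basis for it.

Lu, Su and Bai \cite{TOAR} proved that, under mild assumptions, TOAR is
backward stable with respect to the companion matrix of $A$ and $B$. They left
open whether the computed basis spans a second--order Krylov subspace of nearby
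matrices $A+\Delta A$ and $B+\Delta B$. Meerbergen and P\'erez
\cite[Theorem 3.1]{MP} gave an answer of mixed forward--backward type: if the
perturbation $E$ of the companion matrix has norm less than one, then the
computed subspace is \emph{close} to such a subspace. Theirs is the only proof
of this theorem that we know of. Ravibabu \cite{Ravibabu} later studied the
question for a modified algorithm, which imposes additional orthogonality
conditions.

In this note we give a simpler proof of the theorem of Meerbergen and P\'erez.
The new observation is that the bottom block row of $E$ takes its values in
the computed subspace. Restoring the companion structure therefore does not
move that subspace, and there is no forward error to estimate. What remains is
to eliminate one unknown from two coupled recurrences. The result is
Theorem~\ref{thm:main}. It has the original hypotheses, except that a
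nondegeneracy assumption, which cannot be omitted, is added when $E=0$. Its
consequences for the computed basis are given in Corollary~\ref{cor:stability}
and Section~\ref{sec:scaling}.

Our notation follows \cite{MP}, and we cite that paper by the numbering of its
arXiv version. A boldface matrix or vector consists of two blocks of equal
size, the top one carrying the superscript $[1]$ and the bottom one the
superscript $[2]$. We write $\spn\{X\}$ for the column space of $X$ and
$X^\dagger$ for its Moore--Penrose pseudoinverse. The distance between two
subspaces is the spectral norm of the difference of their orthogonal
projectors. The unit roundoff is $\epsilon$, and $O(\epsilon)$ stands for a
modest multiple of it. Finally, $\mu:=\max\{1,\|A\|_2,\|B\|_2\}$.

\section{The TOAR method and the stability analysis by Meerbergen and
P\'erez}\label{sec:review}

TOAR is the Arnoldi method for the companion matrix
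\[
C:=\begin{bmatrix}A&B\\ I_n&0\end{bmatrix},
\]
with the Arnoldi basis stored in the factored form
$\bV_i=(I_2\otimes Q_i)\bU_i$. After $k$ steps, it has produced matrices
$\uH_k\in\mathbb{C}^{(k+1)\times k}$, $Q_k\in\mathbb{C}^{n\times d_k}$ with
$d_k\leq k+1$, and $\bU_k\in\mathbb{C}^{2d_k\times k}$, together with
\begin{equation}\label{eq:structure}
Q_{k+1}=\begin{bmatrix}Q_k&q_{k+1}\end{bmatrix},\qquad
U_{k+1}^{[1]}=\begin{bmatrix}U_k^{[1]}&x_k\\0&\beta_k\end{bmatrix},\qquad
U_{k+1}^{[2]}=\begin{bmatrix}U_k^{[2]}&y_k\\0&0\end{bmatrix}.
\end{equation}
A step that adds no column to $Q_k$ corresponds to $q_{k+1}=0$ and
$\beta_k=0$. We use the term \emph{TOAR data} for any matrices of these sizes
and of the form \eqref{eq:structure} such that $Q_k$ and $\bU_k$ have full
column rank. Neither orthonormality nor any structure of $\uH_k$ is assumed.
By \eqref{eq:structure}, $\bV_k$ consists of the first $k$ columns of
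$\bV_{k+1}=[\,\bv_1\ \cdots\ \bv_{k+1}\,]$, and
\begin{equation}\label{eq:Z}
V_{k+1}^{[2]}=Q_kZ,\qquad\text{where}\quad
Z:=\begin{bmatrix}U_k^{[2]}&y_k\end{bmatrix}\in\mathbb{C}^{d_k\times(k+1)}.
\end{equation}
The computed subspace is $\cS_k:=\spn\{Q_k\}$. The residual and the associated
perturbation of $C$ are
\begin{equation}\label{eq:E}
R:=C\bV_k-\bV_{k+1}\uH_k,\qquad
E=\begin{bmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{bmatrix}
:=-R\,\bU_k^\dagger(I_2\otimes Q_k^\dagger),
\end{equation}
with $E_{ij}\in\mathbb{C}^{n\times n}$. Since $Q_k^\dagger Q_k$ and
$\bU_k^\dagger\bU_k$ are identity matrices, we have $E\bV_k=-R$. This gives
the usual perturbed relation \cite{TOAR,StewartBE}
\begin{equation}\label{eq:Arnoldi}
(C+E)\bV_k=\bV_{k+1}\uH_k.
\end{equation}

Theorem 3.1 of \cite{MP} concerns TOAR data for which $Q_{k+1}$ and
$\bU_{k+1}$ also have full column rank and $\eta:=\|E\|_2<1$. It asserts that
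$\cS_k$ is within distance $\eta/(1-\eta)$ of a $d_k$--dimensional subspace
$\cG_k(A+\Delta A,B+\Delta B;\tr_{-1},\tr_0)$, where
\begin{equation}\label{eq:MP}
\|\Delta A\|_2\leq\eta+\frac{\eta(1+\eta)}{1-\eta},\qquad
\|\Delta B\|_2\leq\mu\left(\eta(2+\eta)+\frac{\eta(1+\eta)^2}{1-\eta}\right).
\end{equation}
The proof there transforms $C+E$ into a companion matrix by a similarity,
finds a basis for the second--order Krylov subspace attached to the
transformed decomposition, and compares that subspace with $\cS_k$ by means of
a multiplicative perturbation theorem from \cite{CDM}.

We call TOAR data \emph{nondegenerate} if
\begin{itemize}
\item[(a)] $\uH_k$ is upper Hessenberg with nonzero subdiagonal entries, and
\item[(b)] $Z$ has rank $d_k$.
\end{itemize}
Both conditions hold when TOAR runs in exact arithmetic without breakdown.
They are not listed in \cite[Theorem 3.1]{MP}, but its proof relies on them:
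on (a) to treat the transformed decomposition as an Arnoldi decomposition, and
on (b) for the equality of subspaces in \cite[Lemma 3.7]{MP}. For $E=0$ the
assertion is that $\cS_k$ is a second--order Krylov subspace of $A$ and $B$
themselves, and then neither condition can be omitted.

\begin{example}\label{ex}
Let $n=4$, $k=2$, $A=0$, $B=e_4e_1^T$, $Q_2=[\,e_1\ e_2\ e_3\,]$ and
$Q_3=I_4$, where the $e_i$ are the columns of $I_4$. Take either
\[
\bU_3=\begin{bmatrix}0&0&e_4\\e_2&e_3&e_1\end{bmatrix},\quad \uH_2=0,
\qquad\text{or}\qquad
\bU_3=\begin{bmatrix}e_1&0&e_4\\e_2&e_1&0\end{bmatrix},\quad
\uH_2=\begin{bmatrix}0&0\\1&0\\0&1\end{bmatrix}.
\]
In both cases $\bU_3$ has orthonormal columns and $E=0$. The first choice
violates only (a), and the second only (b). If
$\cG_2(A,B;r_{-1},r_0)\subseteq\cS_2$, then
$r_1=Br_{-1}\in\spn\{e_4\}\cap\cS_2=\{0\}$, so this subspace has dimension at
most two and is not $\cS_2$.
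\end{example}

\section{Backward error of the TOAR method in computing a basis of
$\cG_k(A,B;r_{-1},r_0)$}\label{sec:analysis}

We first state the main result and its consequence for floating point
computation. The proof of the theorem closes the section.

\begin{theorem}\label{thm:main}
Let $A,B\in\mathbb{C}^{n\times n}$, and consider TOAR data with
$\|E\|_2\leq\eta<1$. If $\eta=0$, assume that the data are nondegenerate. Then
\begin{equation}\label{eq:equality}
\cS_k=\cG_k(A+\Delta A,B+\Delta B;\tr_{-1},\tr_0)
\end{equation}
for some vectors $\tr_{-1},\tr_0$ and some matrices $\Delta A,\Delta B$ with
\begin{equation}\label{eq:bounds}
\|\Delta A\|_2\leq\eta+\sigma,\qquad
\|\Delta B\|_2\leq\eta\|B\|_2+\sigma(1+\|A\|_2),\qquad
\text{where}\quad\sigma:=\eta\,\frac{1+\eta}{1-\eta}.
\end{equation}
\end{theorem}

\begin{remark}
Take $\eta=\|E\|_2$. The two bounds in \eqref{eq:MP} are equal to
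$\eta+\sigma$ and $\mu(\eta+2\sigma)$, so they follow from \eqref{eq:bounds}.
The subspace in \eqref{eq:equality} has dimension $d_k$ and is at distance
zero from $\cS_k$. Hence Theorem~\ref{thm:main} gives
\cite[Theorem 3.1]{MP} exactly as stated there, except for degenerate data
with $E=0$, where that statement can fail by Example~\ref{ex}.
\end{remark}

The hypotheses \eqref{eq:LSB} of the next corollary are the estimates that the
rounding error analysis of Lu, Su and Bai \cite{TOAR} provides when the
orthogonalizations are carried out to working precision.

\begin{corollary}\label{cor:stability}
Suppose that the computed TOAR data satisfy
\begin{equation}\label{eq:LSB}
\|R\|_2=O(\epsilon)\|C\|_2,\qquad \|Q_k^\dagger\|_2=1+O(\epsilon),\qquad
\|\bU_k^\dagger\|_2=1+O(\epsilon),
\end{equation}
and that $\epsilon\mu$ is sufficiently small. Then \eqref{eq:equality} holds
with $\|\Delta A\|_2=O(\epsilon)\mu$ and $\|\Delta B\|_2=O(\epsilon)\mu^2$.
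\end{corollary}

\begin{proof}
As $\|C\|_2\leq3\mu$, we have $\|E\|_2\leq\eta:=c\,\epsilon\mu$ for a modest
constant $c>0$. If $\eta\leq1/2$, then $\sigma\leq3\eta$, and
Theorem~\ref{thm:main} gives $\|\Delta A\|_2\leq4\eta$ and
$\|\Delta B\|_2\leq7\eta\mu$.
\end{proof}

The following lemma is the whole argument for nondegenerate data, which is the
case covered by the proof in \cite{MP}. It also gives a slightly smaller
constant.

\begin{lemma}\label{lemma}
For nondegenerate TOAR data with $\|E\|_2\leq\eta<1$, the conclusion of
Theorem~\ref{thm:main} holds with $\sigma$ replaced by
$\tau:=\eta\sqrt{(1+\eta)/(1-\eta)}$.
\end{lemma}

\begin{proof}
The matrix $M:=I_n+E_{21}$ is invertible because $\|E_{21}\|_2<1$. Set
\[
\bz_j:=(C+E)^j\bv_1,\qquad \tr_{j-1}:=M^{-1}z_j^{[2]},\qquad j\geq0.
\]

\emph{The span.} By \eqref{eq:Z}, the bottom block of $R$ is
$Q_k(U_k^{[1]}-Z\uH_k)$. By \eqref{eq:E}, the columns of $E_{21}$ therefore
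lie in $\cS_k$. Thus the invertible matrix $M$ maps $\cS_k$ into itself, and
so $M^{-1}\cS_k=\cS_k$. By \eqref{eq:Arnoldi} and (a), we have
$[\,\bz_0\ \cdots\ \bz_k\,]=\bV_{k+1}T$, where $T$ is upper triangular with
nonzero diagonal entries $1,\,h_{21},\,h_{21}h_{32},\dots$. Taking bottom
blocks and using (b), we get
\[
\spn\{\tr_{-1},\dots,\tr_{k-1}\}=M^{-1}\spn\{Q_kZT\}=M^{-1}\cS_k=\cS_k.
\]

\emph{The recurrence.} Let $L:=M^{-1}E_{22}$ and $F:=E_{12}-E_{11}L$. The
bottom block of $\bz_{j+1}=(C+E)\bz_j$, multiplied by $M^{-1}$, says that
$z_j^{[1]}=\tr_j-LM\tr_{j-1}$. The top block then reads
\[
\tr_{j+1}-LM\tr_j=(A+E_{11})(\tr_j-LM\tr_{j-1})+(B+E_{12})M\tr_{j-1}.
\]
This is $\tr_{j+1}=(A+\Delta A)\tr_j+(B+\Delta B)\tr_{j-1}$ with
\begin{equation}\label{eq:Delta}
\Delta A:=E_{11}+LM,\qquad \Delta B:=BE_{21}+(F-AL)M,
\end{equation}
which proves \eqref{eq:equality}.

\emph{The bounds.} Since $L=E_{22}-E_{21}L$, we have
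\[
\begin{bmatrix}F\\L\end{bmatrix}=E\begin{bmatrix}-L\\I_n\end{bmatrix},
\qquad\text{so}\qquad
\max\{\|F\|_2,\|L\|_2\}\leq\eta\sqrt{1+\|L\|_2^2}.
\]
The inequality for $L$ gives $1+\|L\|_2^2\leq1/(1-\eta^2)$. As
$\|M\|_2\leq1+\eta$, both $\|FM\|_2$ and $\|LM\|_2$ are at most
$\eta(1+\eta)/\sqrt{1-\eta^2}=\tau$. The bounds now follow from
\eqref{eq:Delta}.
\end{proof}

\begin{remark}
The matrices \eqref{eq:Delta} are those found by Meerbergen and P\'erez
\cite[Lemma 3.5]{MP}, and the elimination above amounts to their similarity
transformation applied to a single sequence of vectors. The idea of restoring
companion structure by transformations near the identity goes back to Van
Dooren and Dewilde \cite{VDD}. The subspace constructed in \cite{MP} is
$M^{-1}\cS_k$. The identity $M^{-1}\cS_k=\cS_k$, which does not appear there,
is what removes the need for a transformed decomposition, a separate basis
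lemma, and the perturbation theorem of \cite{CDM}.
\end{remark}

It remains to treat degenerate data. The gap between $\tau$ and $\sigma$
leaves room to perturb them into nondegenerate data.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\tau\leq\sigma$, Lemma~\ref{lemma} settles the nondegenerate case.
Otherwise $\eta>0$, so $\tau<\sigma$. By continuity, there is
$\eta'\in(\eta,1)$ such that the bounds of the lemma, evaluated at $\eta'$,
are still smaller than those in \eqref{eq:bounds}. It is thus enough to find
nondegenerate data with the same $A$, $B$ and $Q_k$, and with
$\|E\|_2\leq\eta'$.

As in \cite{StewartKS}, there is a unitary $P\in\mathbb{C}^{k\times k}$ such
that $\widehat P^*\uH_kP$ is upper Hessenberg, where
$\widehat P:=\operatorname{diag}(P,1)$. Indeed, for $i=k+1,k,\dots,3$, apply
to the first $i-1$ columns a Householder reflection that annihilates the first
$i-2$ entries of row $i$, and apply the same reflection to the first $i-1$
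rows. Replace $\bU_k$, $\bU_{k+1}$ and $\uH_k$ by $\bU_kP$,
$\bU_{k+1}\widehat P$ and $\widehat P^*\uH_kP$. This preserves
\eqref{eq:structure} and turns $R$ into $RP$ and $\bU_k^\dagger$ into
$P^*\bU_k^\dagger$, so $E$ is unchanged.

Now an arbitrarily small change in the subdiagonal of $\uH_k$ achieves (a).
Because $d_k\leq k+1$, an arbitrarily small change in $Z$ achieves (b). Under
small changes $\bU_k$ keeps full column rank, and
$\bU_k^\dagger=(\bU_k^*\bU_k)^{-1}\bU_k^*$ varies continuously, hence so does
$E$. For small enough changes, therefore, $\|E\|_2\leq\eta'$.
\end{proof}

\section{Scaling the quadratic problem}\label{sec:scaling}

The forward error also disappears when the problem is scaled as in
\cite[Section 4]{MP}. Let $\rho:=\max\{\|A\|_2,\|B\|_2^{1/2}\}>0$, and suppose
that TOAR is applied to $\rho^{-1}A$ and $\rho^{-2}B$, whose norms are at most
one. Assume that the hypotheses of Corollary~\ref{cor:stability} hold for this
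pair. Then $\cS_k$ is spanned by vectors $\tr_{-1},\dots,\tr_{k-1}$ that
satisfy the recurrence with coefficients $\rho^{-1}A+D_1$ and
$\rho^{-2}B+D_2$, where $D_1$ and $D_2$ have norm $O(\epsilon)$. The vectors
$\rho^j\tr_j$ have the same span, and they satisfy the recurrence with
coefficients $A+\rho D_1$ and $B+\rho^2D_2$. Hence $\cS_k$ is exactly a
second--order Krylov subspace of $A+\Delta A$ and $B+\Delta B$, with
\[
\|\Delta A\|_2=O(\epsilon)\rho\qquad\text{and}\qquad
\|\Delta B\|_2=O(\epsilon)\rho^2.
\]
These are the backward errors of \cite[Theorem 4.1 and Remark 4.2]{MP}. They
are small relative to $\|A\|_2$ and $\|B\|_2$, respectively, when
$\|A\|_2\approx\|B\|_2^{1/2}$. When $\|A\|_2\gg\|B\|_2^{1/2}$, the bound on
$\Delta B$ need not be small relative to $\|B\|_2$, and our argument does not
improve it.

\section{Conclusions}

The bottom block of the TOAR residual has its columns in the computed
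subspace. This fact reduces the theorem of Meerbergen and P\'erez to an
elimination between two recurrences, and it replaces their distance estimate
by an equality of subspaces. The result holds for all TOAR data with
$0<\|E\|_2<1$, and for nondegenerate data with $E=0$. In particular, under the
rounding error estimates \eqref{eq:LSB} and for $A$ and $B$ of norm about one,
the computed basis spans exactly a second--order Krylov subspace of matrices
within $O(\epsilon)$ of $A$ and $B$, for suitable starting vectors.

\end{document}
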